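# A Short Proof of the Confidence Bound for Actively Learnt Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the confidence bound of Chowdhury, Oliveira and Ramos (2020) for conditional mean embeddings estimated from adaptively chosen controls. We prove it under the original assumptions using one block matrix inversion, convexity of the squared norm, Hoeffding's lemma and Ville's inequality. The argument avoids a known gap in the original proof and halves the stochastic term of the bound, giving it the best possible constant. The same matrix identity also yields self-contained proofs of the regret bounds for CME-UCB and its improved version.

## 1 INTRODUCTION

In many sequential learning problems, a learner picks a control and observes a random state whose law depends on that control. A *conditional mean embedding* (CME) represents this law as a point in a reproducing kernel Hilbert space (RKHS). A confidence ball for the embedding therefore controls the conditional expectations of all functions in the RKHS at once.

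The central result of Chowdhury, Oliveira and Ramos (2020, Theorem 1), hereafter COR, is such a ball, valid at all times and under any sampling rule. Their proof applies a scalar self-normalised inequality to a fixed test function, and then takes a supremum over test functions. The event on which the scalar inequality holds depends on the test function, so the last step is unjustified. Oliveira (2026) also records that the argument has a gap.

We work with the squared norm directly, so that test functions never appear. The contributions are as follows:

- We give a three-step proof of COR's confidence bound, with a smaller radius (Theorem 1). It invokes no self-normalised or vector-valued concentration inequality, and it inverts only finite matrices.
- We reuse the first two steps to recover both of COR's regret bounds (Theorem 4), without assuming any of their lemmas.

## 2 RELATED WORK

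For scalar noise, bounds of this type are usually proved by mixing exponential supermartingales over the parameter space (Abbasi-Yadkori et al., 2011). COR cite the kernel version by Durand et al. (2018). Massiani et al. (2025) and Oliveira (2026) treat Hilbert-valued noise that is sub-Gaussian with respect to an operator. Janz (2026) proves Bennett inequalities for bounded Hilbert-valued martingales in terms of the Fredholm determinant of their predictable covariance. For the CME estimator itself, Chowdhury and Oliveira (2022) obtain a looser bound under a Hilbert–Schmidt assumption. They control a quadratic potential by a scalar martingale inequality, a strategy also used by Dani et al. (2008). We know of no earlier complete proof of COR's theorem as stated.

The ingredients of our proof come from online regression. The recursion in Step 1 is classical for least squares (Lai and Wei, 1982), and its kernel form is the ridge regression identity of Zhdanov and Kalnishkan (2013). The shrunken prediction in Step 3 is a recentred form of the forecaster of Vovk (2001) and Azoury and Warmuth (2001), which was kernelised by Gammerman et al. (2004). Converting a pathwise regret inequality into a tail bound is also an established idea (Abbasi-Yadkori et al., 2012; Rakhlin and Sridharan, 2017). The work closest in method is that of Chen et al. (2026), who combine a regression regret bound with an exponential supermartingale for scalar noise. What we add is a direct Hilbert-valued version of this argument, in which recentring at the origin of the feature space gives the sharp constant.

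## 3 PROBLEM STATEMENT

We adopt COR's setting. In round $t$, the learner chooses a control $u_t\in\mathcal U\subset\mathbb R^d$ and observes a state $x_t\in\mathcal X\subset\mathbb R^D$. For some filtration $(\mathcal F_t)$, the control $u_t$ is $\mathcal F_{t-1}$-measurable, and $x_t$ is $\mathcal F_t$-measurable with conditional law $P_{u_t}$ given $\mathcal F_{t-1}$.

**Regularity assumptions:** The spaces $\mathcal X$ and $\mathcal U$ carry continuous positive-definite kernels $k$ and $c$, with $k(x,x)\le1$ and $c(u,u)\le1$. Their RKHSs are $\mathcal H_k,\mathcal H_c$, and their feature maps are $\phi_k,\phi_c$. We omit subscripts on Hilbert norms and inner products.

**Distribution assumptions:** The embedding $\vartheta(u):=\mathbb E_{x\sim P_u}[\phi_k(x)]$ satisfies $\vartheta(u)=\Theta\phi_c(u)$ for a linear operator $\Theta:\mathcal H_c\to\mathcal H_k$ with $\|\Theta\|_{\rm op}\le B$.

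**Reward assumptions:** These are needed only in Sections 5.2 and 5.3. The learner also observes $y_t=f(x_t)+\zeta_t$, where $f\in\mathcal H_k$ and $\|f\|\le b$. With $\mathcal G_{t-1}$ generated by $(x_i,y_i)_{i<t}$ and $x_t$, the noise satisfies
$$\mathbb E[e^{s\zeta_t}\mid\mathcal G_{t-1}]\le e^{s^2\sigma_\zeta^2/2}\qquad\text{for all }s\in\mathbb R.\tag{1}$$
The regret is $R_n:=\sum_{t\le n}\langle f,\vartheta(u^\star)-\vartheta(u_t)\rangle$, where $u^\star$ maximises $\langle f,\vartheta(u)\rangle$.

## 4 ESTIMATORS AND ALGORITHMS

Fix $\eta>0$. Let $C_t:=[c(u_i,u_j)]_{i,j\le t}$, $c_t(u):=[c(u_i,u)]_{i\le t}$, and
$$A_t:=I+\eta^{-1}C_t,\qquad w_t(u):=(C_t+\eta I)^{-1}c_t(u).$$
The CME estimate and its uncertainty are
$$\hat\vartheta_t(u):=\sum_{i\le t}w_{t,i}(u)\,\phi_k(x_i),\qquad \sigma_t^2(u):=\eta^{-1}\big(c(u,u)-c_t(u)^{\mathsf T}w_t(u)\big).$$
For $\lambda>0$ and $K_t:=[k(x_i,x_j)]_{i,j\le t}$, the estimate of $f$ is $\hat\mu_t:=\sum_{i\le t}[(K_t+\lambda I)^{-1}y_{1:t}]_i\,\phi_k(x_i)$. Empty sums equal $0$ and empty determinants equal $1$.

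The information gains $\gamma_{c,t}$ and $\gamma_{k,t}$ are the suprema of $\frac12\log\det A_t$ and $\frac12\log\det(I+\lambda^{-1}K_t)$ over all choices of $t$ points. Repeated points are allowed, a convention that Section 5.1 shows to be necessary. COR's confidence radii are
$$\beta_{c,t}(\delta):=B\sqrt\eta+2\sqrt{2(\gamma_{c,t}+\log(1/\delta))},$$
$$\beta_{k,t}(\delta):=b\sqrt\lambda+\sigma_\zeta\sqrt{2(\gamma_{k,t}+\log(1/\delta))}.$$

### 4.1 UPPER CONFIDENCE BOUND RULES

For $g\in\mathcal H_k$, write $g_{1:t}:=[g(x_i)]_{i\le t}$ and
$$s_t^2(g):=\lambda^{-1}\big(\|g\|^2-g_{1:t}^{\mathsf T}(K_t+\lambda I)^{-1}g_{1:t}\big).$$
Both of COR's algorithms choose $u_{t+1}$ to maximise $\langle\hat\mu_t,\hat\vartheta_t(u)\rangle$ plus a bonus. For CME-UCB the bonus is $\beta_t\sigma_t(u)$, where
$$\beta_t:=b\beta_{c,t}(\delta/2)+\beta_{k,t}(\delta/2)\sqrt{2\gamma_{k,t}}.$$
For the improved version, I-CME-UCB, it is
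$$W_t(u):=b\beta_{c,t}(\delta/2)\,\sigma_t(u)+\beta_{k,t}(\delta/2)\,s_t(\hat\vartheta_t(u)).$$

## 5 THEORETICAL RESULTS

We first prove the confidence bound for the embedding, and then turn to regret. We use two textbook facts about real random variables.

- **Hoeffding's lemma** (Hoeffding, 1963). If $Z$ takes values in an interval of length $L$, then $\mathbb E\,e^{Z-\mathbb EZ}\le e^{L^2/8}$.
- **Ville's inequality** (Ville, 1939). If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then with probability at least $1-\delta$ we have $M_t\le1/\delta$ for all $t$.

### 5.1 CONFIDENCE BOUND FOR THE EMBEDDING

**Theorem 1.** *Suppose that $k(x,x)\le1$ on $\mathcal X$ and $\|\Theta\|_{\rm op}\le B$. For every $\delta\in(0,1]$, there is an event of probability at least $1-\delta$ on which, for all $t\ge0$ and $u\in\mathcal U$,*
$$\|\vartheta(u)-\hat\vartheta_t(u)\|\le\Big(B\sqrt\eta+\sqrt{\log\det A_t+2\log(1/\delta)}\Big)\sigma_t(u).$$

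Since $\log\det A_t\le2\gamma_{c,t}$, the right side is at most $\beta_{c,t}(\delta)\sigma_t(u)$. This gives COR's Theorem 1, even with the leading factor $2$ removed from $\beta_{c,t}$.

*Proof.* Let $\epsilon_i:=\phi_k(x_i)-\vartheta(u_i)$, and define
$$a_t(u):=\sum_{i\le t}w_{t,i}(u)\,\epsilon_i,\qquad Q_t:=\sum_{i,j\le t}[I-A_t^{-1}]_{ij}\langle\epsilon_i,\epsilon_j\rangle,\qquad p_t:=\frac1{1+\sigma_{t-1}^2(u_t)}.$$
We have $Q_t\ge0$, since it is the trace of a product of two positive semidefinite matrices.

*Step 1: adding one observation.* Put $w=w_{t-1}(u_t)$, so that $w=A_{t-1}^{-1}c_{t-1}(u_t)/\eta$. The Schur complement of $A_{t-1}$ in $A_t$ is $1+\sigma_{t-1}^2(u_t)=1/p_t$. Hence
$$\det A_t=\frac{\det A_{t-1}}{p_t},\qquad A_t^{-1}=\begin{pmatrix}A_{t-1}^{-1}&0\\0&0\end{pmatrix}+p_t\begin{pmatrix}-w\\1\end{pmatrix}\begin{pmatrix}-w\\1\end{pmatrix}^{\mathsf T}.\tag{2}$$
Substituting into the definition of $Q_t$ gives
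$$Q_t=Q_{t-1}+\|\epsilon_t\|^2-p_t\|\epsilon_t-a_{t-1}(u_t)\|^2.\tag{3}$$
This identity holds for arbitrary controls $u_i$ and arbitrary vectors $\epsilon_i$.

*Step 2: $Q_t$ controls the error at every control.* Fix $t$ and $u$, and abbreviate $w=w_t(u)$, $a=a_t(u)$, $\sigma=\sigma_t(u)$. Let $r:=\phi_c(u)-\sum_iw_i\phi_c(u_i)$. Then $\vartheta(u)-\hat\vartheta_t(u)=\Theta r-a$, and
$$\|r\|^2+\eta\|w\|^2=c(u,u)-2w^{\mathsf T}c_t(u)+w^{\mathsf T}(C_t+\eta I)w=\eta\sigma^2.\tag{4}$$
In particular, $\|r\|\le\sqrt\eta\,\sigma$. If $\sigma=0$, then $w=0$ and so $a=0$. Otherwise, apply (3) to a fictitious round $t+1$ with control $u$ and error vector $-a/\sigma^2$. The resulting value of $Q$ is nonnegative, so
$$0\le Q_t+\frac{\|a\|^2}{\sigma^4}-\frac{(1+\sigma^2)\|a\|^2}{\sigma^4}=Q_t-\frac{\|a\|^2}{\sigma^2}.$$
In both cases $\|a\|\le\sigma\sqrt{Q_t}$, and therefore
$$\|\vartheta(u)-\hat\vartheta_t(u)\|\le\big(\sqrt\eta\,\|\Theta\|_{\rm op}+\sqrt{Q_t}\big)\,\sigma_t(u).\tag{5}$$

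*Step 3: one supermartingale controls $Q_t$.* Define the $\mathcal F_{t-1}$-measurable vector
$$h_t:=p_t\,a_{t-1}(u_t)-(1-p_t)\,\vartheta(u_t).$$
It is chosen so that
$$\epsilon_t-h_t=p_t\big(\epsilon_t-a_{t-1}(u_t)\big)+(1-p_t)\,\phi_k(x_t).$$
Since $p_t\in(0,1]$ and $\|\phi_k(x_t)\|\le1$, convexity gives
$$\|\epsilon_t-h_t\|^2\le p_t\|\epsilon_t-a_{t-1}(u_t)\|^2+1-p_t.$$
Inserting this in (3) and using $1-p_t\le\log(1/p_t)$, we obtain
$$Q_t-Q_{t-1}\le2\langle h_t,\epsilon_t\rangle-\|h_t\|^2+\log(1/p_t).$$
Summing over rounds and using (2),
$$Q_t\le2\log M_t+\log\det A_t,\qquad M_t:=\exp\sum_{i\le t}\Big(\langle h_i,\epsilon_i\rangle-\tfrac12\|h_i\|^2\Big).\tag{6}$$
Given $\mathcal F_{t-1}$, the variable $\langle h_t,\epsilon_t\rangle$ is the centred version of $\langle h_t,\phi_k(x_t)\rangle$, which lies in $[-\|h_t\|,\|h_t\|]$. By Hoeffding's lemma, $(M_t)$ is a supermartingale with $M_0=1$. By Ville's inequality, with probability at least $1-\delta$ we have $M_t\le1/\delta$ for all $t$. On this event, (5) and (6) give the claim for all $t$ and $u$. ∎

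The rest of this subsection is discussion and is not used later.

**Interpretation of the bound:** The coefficient $1$ on the stochastic term cannot be replaced by a universal constant $\rho<1$. Take a single control with $c=1$, independent uniform signs $x_t$, and $k(x,x')=xx'$. Then $\Theta=0$, $\det A_t=1+t/\eta$, and
$$\frac{\|\vartheta(u)-\hat\vartheta_t(u)\|}{\sigma_t(u)}=\frac{|x_1+\dots+x_t|}{\sqrt{t+\eta}}.\tag{7}$$
Set $\eta=t/m$ and $B=1/\eta$, and let $t\to\infty$. By the central limit theorem, a bound with coefficient $\rho$ would imply, for a standard Gaussian $Z$,
$$\mathbb P\Big[\tfrac m{m+1}Z^2>\rho^2\big(\log(1+m)+2\log(1/\delta)\big)\Big]\le\delta.$$
Letting $\delta\to0$ forces $\rho^2\ge m/(m+1)$ for every $m>0$, so $\rho\ge1$.

The same example explains why $\gamma_{c,t}$ must allow repeated points. Enlarge the control space to $\{0,1,2,\dots\}$, take $c(u,u')=2^{-u}\mathbf 1\{u=u'\}$, and always play $0$. The supremum over distinct points is then bounded in $t$, whereas (7) is almost surely unbounded by the law of the iterated logarithm. If $\mathcal U$ has no isolated points, the two conventions agree by continuity.

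**Comparison with earlier proofs:** COR's argument rests on the kernel self-normalised inequality, and after that it still lacks uniformity over test functions. The proof above needs neither. Its only probabilistic step concerns one predictable direction $h_t$ per round.

Chowdhury and Oliveira (2022) apply the Azuma–Hoeffding inequality to a potential that includes the bias. They need $\|\Theta\|_{\rm HS}<\infty$, and their squared radius contains a product of order $(1+1/\eta)\gamma_{c,t}\log(t/\delta)$. Here the bias stays outside the potential, so the operator norm suffices. Moreover, the term $-\|h_t\|^2$ in Step 3 exactly offsets the cost of Hoeffding's lemma. We therefore need no bound on the size of $h_t$ and no union bound over time.

Oliveira (2026) uses finite-rank approximation and continuity of Fredholm determinants. For CME regression, that result requires a trace-class operator $\Sigma$ with $\mathbb E\,e^{\langle g,\epsilon\rangle}\le e^{\langle g,\Sigma g\rangle/2}$ for all $g$. COR's assumptions do not provide one. For example, let $\phi_k(x)$ equal each of $\pm e_j$ with probability $2^{-j-1}$, where $(e_j)_{j\ge1}$ is orthonormal. Taking $g=se_j$ with $s=2(j+1)\log2$ makes the expectation at least $e^{s/2}$. Hence $\langle e_j,\Sigma e_j\rangle\ge1/(2(j+1)\log2)$, which is not summable.

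### 5.2 CONFIDENCE BOUND FOR THE EXPECTED REWARD

Steps 1 and 2 use neither probability nor boundedness of the kernels. They hold for any feature map into a Hilbert space, any bounded operator $\Theta$, and any observations of the form $\Theta\phi_c(u_i)+\epsilon_i$. We can thus reuse them to estimate $f$. The resulting bound is known (Abbasi-Yadkori et al., 2011; Durand et al., 2018). We include a proof because (3) reduces the usual Gaussian mixture to a one-dimensional integral.

**Lemma 2.** *With probability at least $1-\delta$, for all $t\ge0$ and $g\in\mathcal H_k$,*
$$|\langle f-\hat\mu_t,g\rangle|\le\beta_{k,t}(\delta)\,s_t(g).$$

*Proof.* Apply Steps 1 and 2 with control space $\mathcal H_k$, the identity feature map, controls $\phi_k(x_i)$, regulariser $\lambda$, operator $\langle f,\cdot\rangle$ and errors $\zeta_i$. Mark the resulting quantities with primes, so that $A_t'=I+\lambda^{-1}K_t$. Inequality (5) becomes
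$$|\langle f-\hat\mu_t,g\rangle|\le\big(b\sqrt\lambda+\sqrt{Q_t'}\big)s_t(g).$$
It remains to show that, with probability at least $1-\delta$, we have $Q_t'\le\sigma_\zeta^2(\log\det A_t'+2\log(1/\delta))$ for all $t$. If $\sigma_\zeta=0$, the noise vanishes almost surely and this is immediate. Otherwise, rescale the noise so that $\sigma_\zeta=1$.

Let $N_t:=e^{Q_t'/2}/\sqrt{\det A_t'}$. The numbers $p=p_t'$ and $a=a_{t-1}'(\phi_k(x_t))$ are $\mathcal G_{t-1}$-measurable. Let $\nu$ be the Gaussian law with mean $a$ and variance $1/p-1$, a point mass if $p=1$. By (2), (3) and a Gaussian integral,
$$\frac{N_t}{N_{t-1}}=\sqrt p\,\exp\Big(\frac{\zeta_t^2-p(\zeta_t-a)^2}2\Big)=\int e^{s\zeta_t-s^2/2}\,\nu(\mathrm ds).$$
By (1) and Tonelli's theorem, the right side has conditional mean at most $1$ given $\mathcal G_{t-1}$. Ville's inequality applied to $(N_t)$ completes the proof. ∎

**Lemma 3.** *We always have $s_t^2(\hat\vartheta_t(u))\le\min\{1,2\gamma_{k,t}\}\,\sigma_t^2(u)$. Moreover, with probability at least $1-\delta$, for all $t\ge0$ and $u\in\mathcal U$,*
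$$|\langle f,\vartheta(u)\rangle-\langle\hat\mu_t,\hat\vartheta_t(u)\rangle|\le W_t(u)\le\beta_t\sigma_t(u).$$

*Proof.* Let $w=w_t(u)$ and $g=\hat\vartheta_t(u)$. Then $\|g\|^2=w^{\mathsf T}K_tw$ and $g_{1:t}=K_tw$, so
$$s_t^2(g)=w^{\mathsf T}K_t(K_t+\lambda I)^{-1}w.$$
Each eigenvalue $\kappa$ of $K_t$ satisfies
$$\frac{\kappa}{\kappa+\lambda}\le\min\{1,\log(1+\kappa/\lambda)\}\le\min\{1,2\gamma_{k,t}\}.$$
Since $\|w\|\le\sigma_t(u)$ by (4), the first claim follows, and with it $W_t(u)\le\beta_t\sigma_t(u)$.

The estimation error equals $\langle f,\vartheta(u)-g\rangle+\langle f-\hat\mu_t,g\rangle$. Bound the first term by Cauchy–Schwarz and Theorem 1, and the second by Lemma 2, each with failure probability $\delta/2$. ∎

### 5.3 REGRET BOUNDS

The standard optimism argument now gives COR's Theorems 4 and 7 together.

**Theorem 4.** *Under the assumptions of Section 3, fix $\delta\in(0,1]$. Set $L_t:=\beta_t$ for CME-UCB, and $L_t:=b\beta_{c,t}(\delta/2)+\beta_{k,t}(\delta/2)$ for I-CME-UCB. For either algorithm, with probability at least $1-\delta$, for all $n$,*
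$$R_n\le2L_n\sqrt{2(1+1/\eta)\,\gamma_{c,n}\,n}.$$

*Proof.* On the event of Lemma 3, the algorithm's bonus after $t$ rounds bounds the estimation error and is at most $L_t\sigma_t(u)$. Since $u_t$ maximises the estimate plus the bonus, the regret in round $t$ is at most twice the bonus at $u_t$. By (2), the information gains are nondecreasing, and hence so is $L_t$. The regret in round $t\le n$ is therefore at most $2L_n\sigma_{t-1}(u_t)$.

Since $c(u,u)\le1$, we have $\sigma_{t-1}^2(u_t)\le1/\eta$, and so
$$\sigma_{t-1}^2(u_t)=\big(1+\sigma_{t-1}^2(u_t)\big)(1-p_t)\le(1+1/\eta)\log(1/p_t).$$
Summing and using (2) gives $\sum_{t\le n}\sigma_{t-1}^2(u_t)\le2(1+1/\eta)\gamma_{c,n}$. The Cauchy–Schwarz inequality finishes the proof. ∎

Lemma 3 and Theorem 4 hold with the same proofs if the leading factor $2$ is removed from $\beta_{c,t}$ in both the algorithms and the bounds.

## 6 CONCLUSION

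COR's confidence bound holds under its original assumptions, with half the stated stochastic term. One least-squares identity shows that a single quadratic form controls the error at every control. Convexity then bounds that form by a log-determinant plus twice the logarithm of a scalar supermartingale. The same identity handles the reward noise, so the regret analysis of CME-UCB needs no external self-normalised inequality either.
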